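# ON CYCLING OF THE NESTEROV–TODD PREDICTOR-CORRECTOR ALGORITHM WITH SEPARATE STEP LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Mehrotra-type algorithm of Todd, Toh, and Tütüncü for semidefinite programming need not converge in exact arithmetic. For every setting of its parameters, including the adaptive step-length rule, there is a strictly feasible problem on which the algorithm starts on the central path, enters a cycle, and never changes the duality gap. The iterates satisfy $\lambda_{\min}(XS)\ge\gamma\mu$ for any prescribed $\gamma\in(0,1)$. The primal and dual step lengths alternate between $(1,\omega)$ and $(\omega,1)$ for any prescribed $\omega\in[1/2,1)$. With the other parameters fixed, the least matrix order that permits this behavior is $(1-\omega)^{-2}$, up to constant and logarithmic factors. The examples are diagonal, so they also apply to the AHO and H..K..M directions and to Mehrotra's method for linear programming with separate fraction-to-the-boundary steps. They are very large, and we do not show that the cycles are attracting.

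**Key words.** semidefinite programming, Nesterov–Todd direction, predictor-corrector method, cycling.

**AMS subject classifications.** 90C22, 90C51, 90C05

## 1. Introduction.

This paper concerns the convergence of a predictor-corrector method for the pair of semidefinite programs

$$
\begin{array}{ll}
(SDP)&\min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\\[2pt]
(SDD)&\max\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\}.
\end{array}
$$

All matrices are symmetric of order $n$, and the $A_i$ are linearly independent.

Todd, Toh, and Tütüncü [11] interpreted the Nesterov–Todd (NT) direction [7] as a Newton direction and so equipped it with Mehrotra's corrector [5]. The resulting Algorithm NT-PC-QR never stagnated in their experiments, although its counterparts with the AHO and H..K..M directions sometimes did. They pointed out that the convergence proofs of [7] do not cover it. We ask whether its observed robustness can be turned into a theorem, perhaps by assuming a central starting point, long steps, or iterates that stay in a wide neighborhood of the central path.

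We show that it cannot, even under all three assumptions together. The cause is the use of separate primal and dual step lengths, and we determine how large a discrepancy between them is needed. In a fixed wide neighborhood, a full step paired with a step of length $1-cn^{-1/2}$ always reduces the gap if $c$ is small enough. A discrepancy larger by a power of $\log n$ permits cycling.

The closest earlier result is due to Cartis [1], who proved that a Mehrotra-type corrector method for linear programming (LP) can fail. To our knowledge, that proof concerns a prescribed centering parameter, and the evidence there for Mehrotra's adaptive choice is numerical. Nocedal and Wright [8, §14.2] also remark that divergent examples exist. Salahi, Peng, and Terlaky [9] showed that a neighborhood constraint can force very short steps, and Muramatsu and Vanderbei [6] found failures of affine-scaling methods for semidefinite programming. Convergence theorems are available for modified or safeguarded algorithms [3, 4, 9, 13]. Our examples use the unmodified algorithm of [11], including its adaptive centering, from a central point and with steps arbitrarily close to one.

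Two ideas in the proof are borrowed. As in the lower bound of Todd and Ye [12], we prescribe the iterates first and recover the data from orthogonality relations. To satisfy these relations exactly, we adapt the topological approach to averaging sets of Seymour and Zaslavsky [10]; see Kane [2] for quantitative versions.

Section 2 recalls the algorithm, bounds the effect of unequal steps, and states the main theorem. Section 3 reduces that theorem to a moment problem, which Section 4 solves. Section 5 discusses consequences and limitations. The appendix contains the averaging lemma.

We write $U\bullet V=\mathbf{Tr}\,U^TV$ and $\mu=X\bullet S/n$. The vector of ones is $e$.

## 2. The algorithm and the effect of unequal step lengths.

Let $W\succ0$ satisfy $WSW=X$, choose $P$ with $P^TP=W^{-1}$, and put
$$H_P(M)=\tfrac12\left(PMP^{-1}+P^{-T}M^TP^T\right).$$
The directions below depend on $P$ only through $P^TP$. Call $(\Delta X,\Delta S)$ a *feasible direction* if $\Delta X$ is orthogonal to all the $A_i$ and $\Delta S$ lies in their span. We need only feasible iterates, for which $S$ determines $y$.

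**Algorithm NT-PC-QR** [11, §4.4]. The parameters are $\tau\in(0,1)$ and $\mathit{expon}\in\{1,2,3\}$. One iteration from a strictly feasible $(X,S)$ is as follows.

- Find the feasible direction with $H_P(\delta X\,S+X\,\delta S)=-H_P(XS)$.
- Take the largest $\hat\alpha,\hat\beta\in(0,1]$ with
$$X+\hat\alpha\,\delta X\succeq(1-\tau)X,\qquad S+\hat\beta\,\delta S\succeq(1-\tau)S,\tag{1}$$
and set $\sigma=[(X+\hat\alpha\,\delta X)\bullet(S+\hat\beta\,\delta S)/X\bullet S]^{\mathit{expon}}$.
- Find the feasible direction with
$$H_P(\Delta X\,S+X\,\Delta S)=\sigma\mu I-H_P(XS+\delta X\,\delta S).\tag{2}$$
- Obtain $\alpha,\beta$ by applying rule (1) to $(\Delta X,\Delta S)$, and move to $X^+=X+\alpha\Delta X$, $S^+=S+\beta\Delta S$.

Either $\tau$ is fixed, or it is reset after each iteration by the adaptive rule
$$\tau:=0.9+0.09\min(\alpha,\beta).\tag{3}$$
The algorithm stops if $\sigma>1$ or if the step lengths fall below $10^{-6}$.

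We first show that a sufficiently small discrepancy between $\alpha$ and $\beta$ is harmless.

**PROPOSITION 2.1.** *Let $(X,S)$ be strictly feasible, with $\lambda_{\min}(XS)\ge\gamma\mu$ for some $\gamma\in(0,1]$. Then*
$$
\frac{X^+\bullet S^+}{X\bullet S}\le\frac{\max(\alpha,\beta)}{\min(\alpha,\beta)}-\max(\alpha,\beta)\,\tau\sqrt{\gamma/n}.\tag{4}
$$

*Proof.* By [11, §4.1], there is $G$ with $GG^T=W$ and $G^{-1}XG^{-T}=G^TSG=D$, where $D\succ0$ is diagonal and $D^2$ is similar to $XS$. The scaled predictors $\overline{\delta X}=G^{-1}\delta XG^{-T}$ and $\overline{\delta S}=G^T\delta SG$ are orthogonal and sum to $-D$. Their squared Frobenius norms therefore sum to $n\mu$, and each is $\succeq-\sqrt{n/\gamma}\,D$. Thus $\hat\alpha,\hat\beta\ge\tau\sqrt{\gamma/n}$. Since
$$(X+\hat\alpha\,\delta X)\bullet(S+\hat\beta\,\delta S)=n\mu-\hat\alpha\|\overline{\delta X}\|_F^2-\hat\beta\|\overline{\delta S}\|_F^2,$$
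we obtain $1-\sigma\ge\tau\sqrt{\gamma/n}$.

By symmetry we may assume $\alpha\ge\beta$. The trace of (2) gives $\Delta X\bullet S+X\bullet\Delta S=-(1-\sigma)n\mu$. Hence
$$X^+\bullet S^+=[1-\beta(1-\sigma)]\,n\mu+(1-\beta/\alpha)\,\alpha\Delta X\bullet S.$$
Orthogonality gives $\alpha\Delta X\bullet S=(X^+-X)\bullet S^+\le X^+\bullet S^+$. Substituting and rearranging yields (4). □

Our examples use the following reduction.

**LEMMA 2.2.** *Suppose that the $A_i$ are diagonal, and let their diagonals be the rows of a matrix $A$. At a strictly feasible pair $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$, both directions are diagonal. Their diagonals are the unique pairs in $\mathcal N(A)\times\mathcal R(A^T)$ with*
$$s_i\,\delta x_i+x_i\,\delta s_i=-x_is_i,\qquad s_i\Delta x_i+x_i\Delta s_i=\sigma\mu-x_is_i-\delta x_i\,\delta s_i\tag{5}$$
*for all $i$. This also holds for the AHO choice $P=I$ and the H..K..M choices $P=S^{1/2}$ and $P=X^{-1/2}$.*

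*Proof.* In each case $P$ can be taken diagonal, so $H_P$ fixes diagonal matrices. The solutions of the LP systems (5) therefore solve the matrix systems. By [11, Theorem 3.1], the latter have unique solutions whenever $X,S\succ0$ and $H_P(XS)\succeq0$. Here $H_P(XS)=XS\succ0$. □

We can now state the main result.

**THEOREM 2.3.** *Let $\tau,\gamma\in(0,1)$ and $\mathit{expon}\in\{1,2,3\}$, and let $\tau$ be either kept fixed or updated by (3). There is a constant $K$ with the following property. For every $\omega\in[1/2,1)$, with $\ell=\ln(2/(1-\omega))$, there is a problem with diagonal data and*
$$m\le K\ell,\qquad n\le K\ell^{32}(1-\omega)^{-2},$$
*whose central path contains $(X^0,y^0,S^0)=(I,0,I)$. Started there, Algorithm NT-PC-QR in exact arithmetic never stops, and:*

*(a) $X^k\bullet S^k=n$ and $\lambda_{\min}(X^kS^k)\ge\gamma$ for all $k\ge0$;*

*(b) the step lengths are $(1,\omega)$ for even $k$ and $(\omega,1)$ for odd $k$;*

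*(c) the sequence $(X^k,y^k,S^k)_{k\ge1}$ is periodic, with period at most $K\ell$.*

*The AHO and H..K..M versions generate the same sequence.*

By Proposition 2.1, any semidefinite program on which a strictly feasible run of Algorithm NT-PC-QR satisfies (a) and (b) has
$$n\ge\gamma\tau^2\omega^2(1-\omega)^{-2}.$$
The bound on $n$ is therefore optimal up to constant and logarithmic factors, even among problems that are not diagonal.

The mechanism is as follows. A few very large predictor components make $\sigma$ close to one. The corrector turns these components into increases of the variables, which do not shorten the step. The small remaining decrease in the gap is then cancelled by the difference between the two step lengths.

## 3. Histories and their moments.

### 3.1. Parameters.

Let $N$ be an even integer. We index the iterates by $J=\{0,1,\dots,N\}$, with successors $j^+=j+1$ for $j<N$ and $N^+=1$. Put $\tau_0=\tau$. For $j\ge1$, put $\tau_j=\tau$ in the fixed case and $\tau_j=0.9+0.09\omega$ in the adaptive case. Let $(\alpha_j,\beta_j)$ be $(1,\omega)$ for even $j$ and $(\omega,1)$ for odd $j$. Define
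$$\kappa=\min\{\tau,1-\gamma,1/32\},\qquad B=\frac{N^{11}}{1-\omega},\qquad h=N^{20},\qquad\eta=N^{-6}.$$

From now on, constants in $O(\cdot)$ depend only on $\tau$ and $\gamma$, and never on $N$ or $\omega$. We take the least even $N$ that exceeds a sufficiently large constant of this kind and satisfies
$$2B^2\le\exp(\kappa N/2).\tag{6}$$
Then $N=O(\ell)$.

Set $B_0=2B$ and $B_j=B$ for $j\ge1$. The centering parameters will be
$$\sigma_j=\left(1-\frac{\tau_j}{B_j+1/2}\right)^{\mathit{expon}}.\tag{7}$$
Thus $\sigma_1=\dots=\sigma_N$ and $0<1-\sigma_j\le3/B$. Finally, let $c_0=0$ and
$$c_j=\frac{\omega(1-\sigma_0)}{1-\omega}\quad(j\text{ odd}),\qquad c_j=\frac{\omega(\sigma_1-\sigma_0)}{1-\omega}\quad(j\ge2\text{ even}).$$
These numbers are $O(N^{-11})$. Because $N$ is even, they satisfy
$$(c_{j^+}-c_j)\left(\frac1{\alpha_j}-\frac1{\beta_j}\right)=\sigma_j-1\qquad(j\in J).\tag{8}$$

### 3.2. The history of one coordinate.

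A *path* is a family $z=(x_j,s_j)_{j\in J}$ of positive numbers with $x_0=s_0=1$. Put
$$\rho_j=\frac54-\frac{\sigma_j}{x_js_j}+\frac1{\alpha_j}\left(\frac{x_{j^+}}{x_j}-1\right)+\frac1{\beta_j}\left(\frac{s_{j^+}}{s_j}-1\right).\tag{9}$$
The path is *admissible* if, for every $j\in J$,
$$x_js_j\ge\gamma,\qquad \frac{x_{j^+}}{x_j}\ge1-\tau_j,\qquad\frac{s_{j^+}}{s_j}\ge1-\tau_j,\qquad0\le\rho_j\le B_j^2.\tag{10}$$

A *history* is an admissible path together with a sign vector $\varepsilon\in\{-1,1\}^J$. Its predictor components are
$$p_j=-x_j\left(\tfrac12+\varepsilon_j\sqrt{\rho_j}\right),\qquad q_j=-s_j\left(\tfrac12-\varepsilon_j\sqrt{\rho_j}\right).\tag{11}$$
Since $p_jq_j=x_js_j(1/4-\rho_j)$, every history satisfies
$$
\begin{aligned}
s_jp_j+x_jq_j&=-x_js_j,\\
s_j\frac{x_{j^+}-x_j}{\alpha_j}+x_j\frac{s_{j^+}-s_j}{\beta_j}&=\sigma_j-x_js_j-p_jq_j.
\end{aligned}\tag{12}
$$
These are the equations (5) for one coordinate, with $\mu=1$.

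Write $u_j=x_j-1$ and $v_j=s_j-1$. The *moment vector* $f(z,\varepsilon)\in\mathbb R^d$, where $d=O(N^2)$, has the following entries:
$$
\begin{array}{ll}
u_l-c_l,\quad v_l+c_l&(1\le l\le N),\\
u_jv_l&(1\le j,l\le N),\\
p_jv_l,\quad q_ju_l&(j\in J,\ 1\le l\le N),\\
p_jq_l&(j,l\in J,\ j\ne l).
\end{array}\tag{13}
$$
The products $p_jq_j$ are omitted, so $f$ is a multilinear polynomial of degree at most two in $\varepsilon$. Its average $\bar f(z)$ over all sign vectors is obtained by replacing $p_j$ with $-x_j/2$ and $q_j$ with $-s_j/2$. In particular,
$$\|\bar f(z)\|_1=O\left(N^2\max_jx_j\,\max_js_j\right).\tag{14}$$

### 3.3. Recovering the data.

**LEMMA 3.1.** *Suppose that $n$ histories, not necessarily distinct, have moment vectors summing to zero. Suppose also that, for each $j\in J$:*

*(i) there are histories with $\rho_j=B_j^2$ for both values of $\varepsilon_j$;*

*(ii) some history has $s_{j^+}=(1-\tau_j)s_j$ if $j$ is even, or $x_{j^+}=(1-\tau_j)x_j$ if $j$ is odd.*

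*Then there is a diagonal problem of order $n$, with $m\le2N+1$ and with $(I,0,I)$ on its central path, on which the algorithm started at $(I,0,I)$ follows these histories forever, with step lengths $(\alpha_j,\beta_j)$ and gap $n$.*

*Proof.* Collect the coordinates of the histories into vectors $x^j,s^j,u^j,v^j,p^j,q^j\in\mathbb R^n$. The first two lines of (13) give
$$(x^j)^Ts^l=n(1+c_j-c_l)\qquad(j,l\in J).$$
Thus $\mu=1$ at every index. Summing the second equation of (12) over the histories gives
$$n(c_{j^+}-c_j)\left(\frac1{\alpha_j}-\frac1{\beta_j}\right)=n(\sigma_j-1)-(p^j)^Tq^j.$$
By (8), $(p^j)^Tq^j=0$. Together with the last three lines of (13), this shows that the span of all $u^j,p^j$ is orthogonal to the span of all $v^j,q^j$.

Let the rows of $A$ be a basis of the latter span, and put $b=Ae$ and $C=I$. Then $m\le2N+1$, every $(x^j,s^j)$ is strictly feasible, and $(I,0,I)$ is central.

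Consider an iteration at $(x^j,s^j)$ with parameter $\tau_j$. By (12) and Lemma 2.2, the predictor is $(p^j,q^j)$. By (10), (11), and (i),
$$\max_i(-p^j_i/x^j_i)=\max_i(-q^j_i/s^j_i)=B_j+\tfrac12.$$
Hence $\hat\alpha=\hat\beta=\tau_j/(B_j+1/2)$. The predicted gap is $(1-\hat\alpha)n$, so $\sigma=\sigma_j$.

Applying (12) and Lemma 2.2 again, we get
$$\Delta x=(x^{j^+}-x^j)/\alpha_j,\qquad\Delta s=(s^{j^+}-s^j)/\beta_j.$$
By (10), rule (1) allows the steps $\alpha_j$ and $\beta_j$. One of them equals one, and (ii) shows that the other cannot be increased. The next iterate is therefore $(x^{j^+},s^{j^+})$, and the next parameter is $\tau_{j^+}$. Neither stopping test applies, since $\sigma_j<1$ and both steps are at least $1/2$. □

## 4. Construction of the cycle.

### 4.1. Some admissible paths.

We use four families.

*Small paths.* These satisfy $|u_j|,|v_j|\le\kappa/4$ for all $j$. Successive ratios then differ from one by at most $\kappa$, and $x_js_j\ge1-\kappa/2$. Since $1/\alpha_j+1/\beta_j\le3$, we have
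$$1/8\le1/4-4\kappa\le\rho_j\le2.$$
Small paths are thus admissible. They include the constant path $z_0$, all of whose entries are one.

*Pulses.* For $j\in J$ and $t\ge1$, define a sequence $\pi^{j,t}$ on $J$ with $\pi^{j,t}_0=1$. If $j=0$, let all its other entries be $t$. If $j\ge1$, require $t\le2B^2$ and set
$$\pi^{j,t}_{j+i}=t^{\min\{1,\ 2(N-i)/N\}}\qquad(1\le i\le N),$$
where subscripts are read cyclically in $\{1,\dots,N\}$. This sequence jumps from $1$ to $t$ at step $j$, stays there for half a period, and decays to $1$. By (6), all successive ratios are at least $1-\kappa$.

A *pulse at $j$ of height $t$* is a path in which one of $x,s$ equals $\pi^{j,t}$ and the other is identically one. From (9),
$$\tfrac18\le\rho_l\le2t\quad(l\in J),\qquad\rho_j\ge t/4,\qquad\rho_l\le\tfrac54\quad(l\ne0,j).\tag{15}$$
In particular, pulses of height at most $h$ are admissible.

*Predictor blockers.* For each $j$, take the pulse at $j$ of height $t=B_j^2-1/4+\sigma_j$ in the variable whose step length at $j$ is one. Then $\rho_j=B_j^2$. If $j\ge1$, we have $t\le2B^2$ and $\rho_0\le2t\le B_0^2$. So (15) shows that these paths are admissible.

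*Corrector blockers.* For even $j$, let $t=1/(1-\tau_j)$ and $x=\pi^{j,3t}$. For $l\ge1$ put
$$s_l=t/\pi^{j,t}_l\quad\text{if }j\ge1,\qquad s_l=1/t\quad\text{if }j=0.$$
Then $s$ is multiplied by exactly $1-\tau_j$ at step $j$ and decreases at no other step. All products $x_ls_l$ are at least one. Moreover,
$$\rho_j\ge\tfrac14+(3t-1)-2>0,$$
the other $\rho_l$ are at least $1/8$, and all of them are $O(1)$. The path is admissible because $N$ is large. For odd $j$, exchange the roles of $x$ and $s$.

The blockers will supply conditions (i) and (ii) of Lemma 3.1. To cancel their moments we use the set $\mathcal T$ of all small paths and all pulses of height at most $h$. This set is compact, and each of its members is joined to $z_0$ by a curve within it.

### 4.2. The moments are not confined to a half-space.

The next lemma is the main step. The pulses control the products of predictors at different iterations, and the small paths control all remaining moments.

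**LEMMA 4.1.** *For every $\phi\in\mathbb R^d$ with $\|\phi\|_\infty=1$, there are $z\in\mathcal T$ and $\varepsilon\in\{-1,1\}^J$ such that*
$$\phi^Tf(z,\varepsilon)\le\min\{0,\ \phi^Tf(z_0,\varepsilon)\}-\eta.\tag{16}$$

*Proof.* Suppose that (16) fails for all $z$ and $\varepsilon$. Name the entries of $\phi$ by writing
$$\Phi:=\phi^Tf=\Psi+\sum_{j\ne l}Q_{jl}p_jq_l+\sum_l(\lambda'_l-\lambda_l)c_l,$$
where
$$\Psi=\sum_l(\lambda_lu_l+\lambda'_lv_l)+\sum_{j,l}T_{jl}u_jv_l+\sum_{j,l}(U_{jl}p_jv_l+V_{jl}q_ju_l).$$
We show that every entry is $O(1/N)$. For large $N$, this contradicts $\|\phi\|_\infty=1$.

*Step 1: the entries of $Q$.* Since $\Phi(z_0,\varepsilon)=O(N^2)$, there is $M_0=O(N^2)$ such that $\Phi+M_0\ge0$ for all $z\in\mathcal T$ and all $\varepsilon$. Let $\mathbb E$ denote the average over sign vectors. For $j\ne l$, nonnegativity gives
$$|\mathbb E[\varepsilon_j\varepsilon_l\Phi]|=|\mathbb E[\varepsilon_j\varepsilon_l(\Phi+M_0)]|\le\mathbb E\Phi+M_0.$$
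We evaluate the left side using (11) and bound the right side using (14). On any pulse of height $h$, the result is
$$\sqrt{\rho_j\rho_l}\;\left|Q_{jl}x_js_l+Q_{lj}x_ls_j\right|=O(N^2h).\tag{17}$$

For any $j\ne l$, either $\pi^{j,h}_l=h$ or $\pi^{l,h}_j=h$. This is immediate if one index is zero. Otherwise it holds because one of the two cyclic distances between $j$ and $l$ is at most $N/2$.

In the first case, use the pulse with $s=\pi^{j,h}$. In the second, use the pulse with $x=\pi^{l,h}$. Either way $x_js_l=h$ and $x_ls_j=1$, and (15) gives $\rho_j\rho_l\ge h/32$. Since $|Q_{lj}|\le1$, (17) yields
$$Q_{jl}=O(N^2h^{-1/2})=O(N^{-8}).$$

*Step 2: the entries of $\lambda,\lambda',U,V$.* On small paths all $p_j$ and $q_j$ are $O(1)$. Step 1 and the bound on $c_l$ thus give $\Phi=\Psi+O(\eta)$ there. Since $\Psi$ vanishes at $z_0$, the failure of (16) implies
$$\Psi\ge-O(\eta)\quad\text{for all small paths and all signs}.\tag{18}$$

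Fix $l\ge1$ and let $t=N^{-3}$. Take $v_l=\pm t$, with all other entries of $u$ and $v$ zero. Then $\rho_j=1/4+O(t)$, so $p_j=-(1+\varepsilon_j)/2+O(t)$. Hence
$$\Psi=\pm t\left(\lambda'_l-\sum_jU_{jl}\frac{1+\varepsilon_j}2\right)+O(Nt^2).$$
Applying (18) with both choices of $\pm$, we find that the expression in parentheses is $O(\eta/t+Nt)=O(N^{-2})$ for every $\varepsilon$.

Taking all $\varepsilon_j=-1$ gives $\lambda'_l=O(N^{-2})$. Changing a single sign then gives $U_{jl}=O(N^{-2})$. The same argument with $u_l=\pm t$ and $q_j=-(1-\varepsilon_j)/2+O(t)$ gives $\lambda_l,V_{jl}=O(N^{-2})$.

*Step 3: the entries of $T$.* Take $u_j=\kappa/4$ and $v_l=\pm\kappa/4$, with all other entries zero. By Step 2,
$$\Psi=\pm\kappa^2T_{jl}/16+O(1/N).$$
Now (18) gives $T_{jl}=O(1/N)$. □

### 4.3. Proof of Theorem 2.3.

Take a Sylvester–Hadamard matrix of order between $N+2$ and $2(N+2)$, and keep $N+1$ of its nonconstant columns. Its rows give a list of $O(N)$ sign vectors over which every $\varepsilon_j$, and every $\varepsilon_j\varepsilon_l$ with $j\ne l$, sums to zero. The average of $f(z,\cdot)$ over this list is therefore $\bar f(z)$.

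Pair each of the $2(N+1)$ blockers with each sign vector in the list. These $O(N^2)$ histories satisfy conditions (i) and (ii) of Lemma 3.1. By (14), the sum $g$ of their moment vectors satisfies
$$\|g\|_1=O(N^4B^2).$$

On $\mathcal T$, the function $f$ is continuous. There $\rho_j\le2h$ and $\max_j x_j\max_j s_j\le h$, so
$$\|f\|_1\le R=O(N^2h^2)=O(N^{42}).$$
Lemma 4.1 verifies the remaining hypothesis of Lemma A.1 in the appendix. That lemma writes $-g$ exactly as a sum of moment vectors of histories with paths in $\mathcal T$. The number of terms is at most
$$\|g\|_1/\eta+O(d^4R^2/\eta^2)=O\left(N^{32}(1-\omega)^{-2}+N^{104}\right).$$

Add these histories to the previous ones and apply Lemma 3.1. Together with (10), this gives (a), (b), and (c). The bounds on $m$ and $n$ follow from $N=O(\ell)$ and $\ell^{72}=O((1-\omega)^{-2})$. The assertion about the other directions follows from Lemma 2.2. □

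## 5. Consequences and limitations.

The exact cycle uses special data, but arbitrarily long stagnation occurs on open sets of problems.

**COROLLARY 5.1.** *Fix a problem from Theorem 2.3 and an integer $k_0$. Its constraint matrices have a neighborhood, in the space of all $m$-tuples of symmetric matrices, with the following property. For each tuple $(A_1,\dots,A_m)$ in it, with $C=I$ and $b_i=\mathbf{Tr}\,A_i$, the algorithm started at the central point $(I,0,I)$ satisfies $X^k\bullet S^k>0.99\,n$ for all $k\le k_0$.*

*Proof.* Take $P=W^{-1/2}$. The linear systems depend continuously on the data and the iterate, and they are nonsingular along the trajectory of Theorem 2.3. The primal step length equals $\tau/\max\{\tau,-\lambda_{\min}(X^{-1}\Delta X)\}$, which is continuous, and the other three step lengths have the same form. Thus the first $k_0$ iterations depend continuously on the data. □

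Consequently, no function of $m$ and $n$ bounds the number of iterations needed to reduce the gap by one percent from a central point. This remains true if a null set of constraint matrices is excluded.

**Remarks.**

- A safeguard that only rejects new iterates with $\lambda_{\min}(XS)<\gamma\mu$ does not prevent the failure, because every iterate above passes that test.
- Textbook versions of Mehrotra's LP method [8] compute $\hat\alpha$ and $\hat\beta$ with $\tau$ replaced by one. The proof covers this variant after the same replacement in (7).
- Two simple modifications fall outside the theorem. With a common step length, Proposition 2.1 shows that the gap decreases strictly, so no cycle is possible. Our construction also needs $\sigma$ close to one, so it does not apply to a method that caps $\sigma$ at a constant below one.
- We have not tried to reduce the exponent $32$ or the constant $K$, and the examples are far larger than any practical problem. Proposition 2.1 forces large $n$ only when $\omega$ is close to one. Whether there are small examples for moderate $\omega$, and whether a cycle can be attracting, are not settled here.

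## Appendix.

We prove the quantitative averaging statement used in §4.3. The method follows the idea of [2, 10].

**LEMMA A.1.** *Let $\mathcal T$ be compact and path-connected, let $z_0\in\mathcal T$, and let $\mathcal E$ be finite. Let $f:\mathcal T\times\mathcal E\to\mathbb R^d$ be continuous with $\|f\|_1\le R$, and let $0<\eta\le1\le R$. Suppose that every $\phi$ with $\|\phi\|_\infty=1$ satisfies (16) for some $(z,\varepsilon)$. Then every $g\in\mathbb R^d$ is a sum of at most*
$$\|g\|_1/\eta+O(d^4R^2/\eta^2)$$
*values of $f$, with repetitions allowed. The implied constant is absolute.*

*Proof.* Consider the convex hull of the values $f(z,\varepsilon)$ and the convex hull of the differences $f(z,\varepsilon)-f(z_0,\varepsilon)$. Both are compact. By (16) and separation, both contain the $\ell_1$-ball of radius $\eta$ about the origin.

*Approximate sums.* By Carathéodory's theorem, any $w\in\mathbb R^d$ is a nonnegative combination of $d+1$ values of $f$, with total weight $\|w\|_1/\eta$. Rounding the weights down gives a sum of at most $\|w\|_1/\eta$ values that lies within distance $(d+1)R$ of $w$.

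*Exact sums filling a ball.* Write $\eta$ times each signed coordinate vector as a convex combination of at most $d+1$ differences. This produces differences
$$g_i=f(z_i,\varepsilon^i)-f(z_0,\varepsilon^i),\qquad1\le i\le M\le2d(d+1).$$
Splitting the coordinates of $w$ into positive and negative parts, we obtain continuous functions $t_i(w)$ with
$$\sum_it_i(w)g_i=w,\qquad0\le t_i(w)\le\|w\|_1/\eta.$$

Choose continuous curves $\zeta_i:\mathbb R\to\mathcal T$ with $\zeta_i(t)=z_0$ for $t\le0$ and $\zeta_i(t)=z_i$ for $t\ge1$. Let $L=\lceil(2M+d+1)R/\eta\rceil$ and define
$$F_i(t)=\sum_{k=0}^{L-1}f(\zeta_i(t-k),\varepsilon^i),\qquad0\le t\le L.$$
At most one argument $t-k$ lies strictly between zero and one. Hence
$$\|F_i(t)-Lf(z_0,\varepsilon^i)-tg_i\|_1\le2R.$$

Put $g_0=L\sum_if(z_0,\varepsilon^i)$ and $F(w)=\sum_iF_i(t_i(w))-g_0$. On the ball $\|w\|_1\le L\eta$, the map $F$ is continuous and $\|F(w)-w\|_1\le2MR$. If $\|w'\|_1\le(d+1)R$, the map
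$$w\mapsto w'+w-F(w)$$
sends this ball into itself. Brouwer's theorem gives $w$ with $F(w)=w'$. Thus $g_0+w'$ is a sum of exactly $LM$ values of $f$.

Finally, approximate $g-g_0$ as in the first part, and let $w'$ be the remainder. Then $g$ is a sum of at most
$$(\|g\|_1+LMR)/\eta+LM=\|g\|_1/\eta+O(d^4R^2/\eta^2)$$
values of $f$. □
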